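# A randomized Õ(n w^{5/4}) algorithm for the Multiple-Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multiple-Choice Knapsack Problem, $n$ items are divided into $k$ classes, and one item per class must be packed. Let the coefficients be integers, and let $w$ be the largest weight difference within a class. Dynamic programming needs $\tilde O(w^{3/2})$ states per class when the classes are taken in random order. We compute an order for which $\tilde O(w^{5/4})$ states suffice. This gives a randomized algorithm which uses $\tilde O(nw^{5/4})$ arithmetic operations on every instance and finds an optimal solution with high probability. The largest profit difference may replace $w$. The exponent $5/4$ is best possible for the length of the state interval when one order has to serve all capacities in a range of length $w$.

*Keywords:* Knapsack problem; Dynamic programming; Discrepancy

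## 1. Introduction

Let $N_1,\dots,N_k$ be disjoint classes of sizes $n_1,\dots,n_k$, with $n$ items in all. Item $j\in N_i$ has profit $p_{ij}$ and weight $w_{ij}$, and the capacity is $c$. These numbers are positive integers. The *Multiple-Choice Knapsack Problem* (MCKP) is

$$\max\Big\{\sum_{i=1}^k p_{ij_i}\ :\ \sum_{i=1}^k w_{ij_i}\le c,\quad j_i\in N_i\Big\}. \tag{1}$$

We write $w$ for the largest difference between two weights in one class, and $p$ for the corresponding profit difference. Running times count arithmetic operations, comparisons and random draws. The notation $\tilde O$ hides logarithmic factors.

Pisinger (1995) solved MCKP in time $O(n+c\sum_{N_i\in C}n_i)$, where $C$ is an expanding core of classes. In the worst case this is $O(nc)$, and $c$ may be of order $kw$. Later algorithms avoid the dependence on $c$. Pawlewicz (2026) obtained $O(n+w^4)$. Using randomization, Zhou (2026a) obtained $\tilde O(n+w^{7/2})$ and $\tilde O(nw\sqrt{\min\{n,w\}})$, and Vaughn (2026) obtained $\tilde O(n+w^2\min\{k,w\})$.

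The closest earlier technique is enumeration in random order, used for the 0–1 Knapsack Problem (KP) by Bringmann and Cassis (2023) and He and Xu (2024). For MCKP it requires $\tilde O(w\sqrt{\min\{k,w\}})$ states per class. Faster algorithms are known for KP (Bringmann, 2024; Jin, 2024; Zhou, 2026b), and we claim no improvement for that special case. Those algorithms treat cheap and expensive changes of the linear solution separately. In MCKP a single class may offer both kinds, and they exclude each other.

We prove that MCKP can be solved, with high probability, in time

$$O\big(nw^{5/4}\log^6(2nw)\big).$$

No assumption is made on the profits, the capacity or the class sizes. For fixed $\varepsilon>0$ and polynomially related parameters, this is polynomially faster than all the MCKP bounds above when

$$k\ge w^{1/2+\varepsilon},\qquad c\ge w^{5/4+\varepsilon},\qquad n\le w^{3/4-\varepsilon}\min\{k,w\}.$$

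For example, if $n$ and $k$ are of order $w^{2/3}$ and $c$ is of order $kw$, the time falls from $\tilde O(w^2)$ to $\tilde O(w^{23/12})$. The new bound is subquadratic in $w$ whenever $n\le w^{3/4-\varepsilon}$. For $k\le\sqrt w$ a random order is at least as good.

The aim is to order the classes so that the changes made by an unknown optimal solution cancel better than they would by chance. We first list vectors which approximate all relevant solutions. An exchange argument then shows that each solution is, up to a small remainder, a short sum of vectors from a collection with little mass per class. Such a collection can be balanced.

Several tools are borrowed. The approximation uses the double-sampling argument of Vapnik and Chervonenkis (1971). The exchange argument is in the spirit of the proximity results of Chen et al. (2024), and obtains equal subset sums from sunflowers as in Erdős and Sárközy (1992). Decomposition over several scales follows Matoušek (1995). The balancing uses the walk of Alweiss, Liu and Sawhney (2021), and the passage from signs to orders is standard (see Harvey and Samadi, 2014).

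Section 2 collects basic properties. Section 3 constructs the approximations, Section 4 gives the exchange argument, and Section 5 combines the two. Section 6 orders the classes. Section 7 contains the main algorithm, an expanding-core version, and the matching lower bound on the state interval.

## 2. Fundamental properties

We may assume that the lightest items fit and that no selection of most profitable items fits. Solving the linear relaxation in $O(n)$ time (Dyer, 1984; Zemel, 1984) gives a slope $\lambda>0$ and a *break solution* $(b_i)$, where $b_i$ maximizes $p_{ij}-\lambda w_{ij}$ over $N_i$. Let $W$ and $P$ be its weight and profit. The remaining capacity is filled by a fractional change in one class, so

$$0\le c-W<w,\qquad \lambda(c-W)<p. \tag{2}$$

Give item $j\in N_i$ the *shift* $w_{ij}-w_{ib_i}$ and the *loss*

$$\lambda(w_{ij}-w_{ib_i})-(p_{ij}-p_{ib_i})\ge0 .$$

Among items of a class with equal shift, keep one of least loss, and keep $b_i$ for shift zero. Class $i$ is now a set $A_i\ni0$ of integers, of diameter at most $w$, with losses $r_i(a)\ge0$ and $r_i(0)=0$.

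A *choice* on a set $J$ of classes is a vector $x\in\prod_{i\in J}A_i$. We write $r(x)=\sum_{i\in J}r_i(x_i)$, and $x(I)=\sum_{i\in I}x_i$ for $I\subseteq J$. Let $[k]=\{1,\dots,k\}$. A choice on $[k]$ with total shift $t$ has weight $W+t$ and profit $P+\lambda t-r(x)$. An optimal solution has profit at least $P$, and hence $0\le t<w$.

Put $L=\lceil\gamma\log_2(2nw)\rceil$ for a sufficiently large constant $\gamma$. In particular $2^L\ge Lw$. An event holds *with high probability* if it fails with probability at most $(nwL)^{O(1)}2^{-\Omega(L)}$, where the hidden constants do not depend on $\gamma$. Any fixed inverse power of $2nw$ can thus be reached.

To break ties, give each nonzero shift in each class an independent secondary loss, uniform in $\{1,\dots,2^L\}$, and compare losses lexicographically. By the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987), a given attainable total shift has a unique choice of least loss, except with probability $n2^{-L}$. We assume from now on that this uniqueness holds for all $|t|\le2w$. Secondary losses are ignored when profits are evaluated.

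**Definition 1.** A choice $x$ on $[k]$ is *efficient* if $|x([k])|\le2w$ and $x$ has least loss among the choices with the same total shift.

There are at most $4w+1$ efficient choices, and one of them solves (1). The following properties are well known (compare Eisenbrand and Weismantel, 2020; Pawlewicz, 2026).

**Proposition 1.** *Let $x$ be efficient.*

1. *If $y\ne x|_J$ is a choice on $J$ with $y(J)=x(J)$, then $r(y)>r(x|_J)$.*
2. *The vector $x$ has fewer than $3w$ nonzero entries.*

**Proof.** If the first statement failed, substituting $y$ into $x$ would contradict uniqueness. In particular no nonempty set of nonzero entries of $x$ sums to zero.

By symmetry let $x([k])\ge0$. List the nonzero entries, taking a positive one when the current sum is at most zero. When the sum is positive, take a negative entry if one remains and a positive one otherwise. All partial sums, including the empty one, are distinct and lie in $(-w,2w]$. □

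**Definition 2.** An order of $J$ has *width $H$ for $x$* if $|x(I)|\le H$ for every initial segment $I$.

To *enumerate* the classes $i_1,i_2,\dots$ of $J$ with width $H$, start from $f_0(0)=0$ and compute

$$f_l(s)=\min_{a\in A_{i_l}}\{f_{l-1}(s-a)+r_{i_l}(a)\},\qquad |s|\le H, \tag{3}$$

with all other values infinite. Backtracking gives a list with one choice for each finite final state. The total time is $O(H\sum_{i\in J}n_i)$. If $x$ is efficient and the order has width $H$ for $x$, then the list contains $x|_J$ by Proposition 1.

## 3. A partitioning algorithm for approximate choices

A random set containing a fraction $w^{-1/2}$ of the classes can already be enumerated with width $\tilde O(w^{5/4})$. We piece such enumerations together. Put

$$d_0=\lceil\sqrt w\,\rceil+1,\qquad E=Ld_0,\qquad H_0=\lceil (L+4)w^{5/4}\rceil .$$

**Algorithm 1.** *Approximate.*

*Step 1.* Assign the classes independently and uniformly to $d_0$ blocks. Number the blocks so that $B_1$ contains the fewest items. Draw an independent random order of the classes.

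*Step 2.* For $l=2,\dots,d_0$, enumerate $B_1\cup B_l$ in that order with width $H_0$.

*Step 3.* Consider each choice on $B_1$ which has an extension in every list. Select one extension from each list and join them into a choice on $[k]$. Return the set $Y$ of these choices.

**Proposition 2.** *Algorithm 1 takes time $O(nL^2w^{5/4})$, and $|Y|\le2H_0+1$. With high probability, every efficient choice differs from some member of $Y$ in at most $E$ classes.*

**Proof.** The sets $B_1\cup B_l$ contain at most $2n$ items in total. Step 3 is carried out by sorting the lists according to their restrictions to $B_1$. This gives the time and size bounds.

Fix an efficient $x$ and two distinct blocks $B,B'$, named before the renumbering. Represent the order by independent uniform times $\tau_i\in[0,1]$. Condition on $j\in B\cup B'$ and on $\tau_j$. Each other class lies in $B\cup B'$ and precedes $j$ independently, with probability $2\tau_j/d_0$. The sum of their entries in $x$ has mean at most $3w$ in absolute value. By Proposition 1 its variance is at most $(2/d_0)\,3w^3\le6w^{5/2}$. Bernstein's inequality bounds the probability of a deviation above $Lw^{5/4}$ by $2\exp(-L^2/(12+L))$. Hence, with high probability, the order of $B\cup B'$ has width $H_0$ for $x$, and the list contains $x|_{B\cup B'}$.

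Next condition on $B\cup B'$ and on the order. This fixes the list, while the classes of the union belong to $B$ independently with probability $1/2$. A member which differs from $x$ in more than $L$ classes therefore agrees with $x$ on $B$ with probability less than $2^{-L}$.

Take a union bound over all $x$, all pairs of blocks and all list members. With high probability $x|_{B_1}$ has an extension in every list, and each such extension has at most $L$ wrong entries. The joined choice has at most $E$ wrong entries. □

## 4. An exchange argument

**Definition 3.** Fix an efficient choice $x$. A nonzero integer $s\in[-w,w]$ is a *free shift* of a set $B$ of classes if some choice $y$ on $B$ satisfies

$$y(B)=x(B)+s,\qquad r(y)\le r(x|_B).$$

A free shift of $B$ is also a free shift of every superset of $B$. We show that free shifts are scarce when $x$ is far from the break solution. Two classical results are needed.

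* **Sunflower lemma** (Erdős and Rado, 1960). Among more than $L!(m-1)^L$ distinct sets of size $L$, there are $m$ whose pairwise intersections are all equal.
* **Scherk's theorem** (Scherk, 1955). Let $S,T$ be finite subsets of an abelian group, both containing $0$. If $s+t=0$ with $s\in S$, $t\in T$ holds only for $s=t=0$, then $|S+T|\ge|S|+|T|-1$.

**Proposition 3.** *Let $x$ be efficient, and let $d\ge1$ be an integer with $dw\le\|x\|_1$. In any partition of the classes into $d$ possibly empty blocks, at most $d/(8L^2)$ blocks have more than*

$$D_d=256L^3w/d$$

*free shifts.*

**Proof.** Put $m=\lfloor d/(32L^2)\rfloor$. If $m=0$, then $D_d>2w$ and there is nothing to prove. Otherwise $m\ge d/(64L^2)$, so $D_d/2\ge2Lw/m$.

Suppose the statement fails. Then at least $2m$ blocks each have more than $2Lw/m$ free shifts of one common sign. By symmetry let this sign be positive.

The positive entries of $x$ sum to at least $(d-2)w/2$. Divide the $2m$ blocks into two families of $m$. One family, say $B_1,\dots,B_m$, contains at most half of this sum. The positive entries outside it therefore sum to at least $(d-2)w/4$. Collect them greedily into disjoint *packets*, each with sum in $[w,2w)$, leaving a sum below $w$. The number of packets is at least

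$$(d-6)/8\ge d/16\ge2L^2m .$$

A set of $L$ packets has one of at most $Lw$ possible sums, and

$$\binom{2L^2m}{L}\ge(2Lm)^L\ge Lw\cdot L!\,m^L .$$

Thus at least $L!\,m^L$ such sets have the same sum. Apply the sunflower lemma and delete the common intersection (if $m=1$, simply take one packet). We obtain $m$ disjoint nonempty *bundles* of positive entries, all outside $B_1,\dots,B_m$. They have a common sum $M$ with $w\le M<2Lw$.

Let $T_l$ consist of $0$ and the positive free shifts of $B_l$. We claim that there are $s_l\in T_l$, not all zero, such that $M$ divides $s_1+\dots+s_m$. If not, the elements of each $T_l$ are distinct modulo $M$. Repeated use of Scherk's theorem in $\mathbb Z/M\mathbb Z$ then gives the contradiction

$$M\ge|T_1+\dots+T_m|\ge1+\sum_{l=1}^m(|T_l|-1)>2Lw .$$

Since $0<\sum_l s_l\le mw\le mM$, the sum equals $jM$ for some $1\le j\le m$. Make the free shift $s_l$ in each block with $s_l\neq0$, and set the entries of $j$ bundles to zero. The result differs from $x$, has the same total shift, and has no greater loss. This contradicts Proposition 1. □

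## 5. A reduction algorithm

Fix a set $Y$ with the property in Proposition 2. For a given set $J$ of classes we replace $Y$ by a list $U$ of vectors in $\mathbb Z^J$, called *links*.

Let $d_1$ be the least power of two with $d_1\ge8E$, so that $d_1=\Theta(L\sqrt w)$. The *scales* are the powers of two $d$ with $d_1\le d\le3w$. There are at most $L$ scales.

**Algorithm 2.** *Links.* If $|J|\le d_1$, return the empty list. Otherwise collect the links from $L$ independent trials of the following steps.

*Step 1. Sample.* Draw independent uniform $\xi_i\in[0,1)$ and put $S_d=\{i\in J:\xi_i<1/d\}$. Abandon the trial if $|S_{d_1}|>8|J|/d_1$.

*Step 2. Group.* Members of $Y$ with the same restriction to $S_d$ form a *$d$-group*. The shift and loss of the group are those of that restriction. Fix one member of each group, restricted to $J$, as its representative. Each $d$-group lies in a unique $2d$-group, its parent.

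*Step 3. Reduce.* For each scale $d$, first keep one group of least loss for each shift. Then, among the surviving groups with shift in an interval $[jw,(j+1)w)$, $j\in\mathbb Z$, keep only the $\lfloor D_d\rfloor+1$ of least loss.

*Step 4. Link.* For each kept $d$-group, form two vectors: its representative, and its representative minus that of its parent. Add each of them to $U$ if its $\ell_1$-norm is at most $4Ldw$.

**Proposition 4.** *For a suitable $\Lambda=\Theta(L^5w^{5/2})$, Algorithm 2 takes time $O(|J|L^4w^{5/4})$ and returns $O(L^3w^{5/4})$ links with*

$$\sum_{u\in U}\|u\|_2^2\le\tfrac12\Lambda|J|. \tag{4}$$

*With high probability, for every efficient $x$, the vector $x|_J$ is the sum of at most $L$ different entries of $U$ and a remainder $e$ with $\|e\|_2^2\le\Lambda$.*

**Proof.** There are at most $L^2$ pairs of a trial and a scale. Each takes time $O(|Y||J|L)$ by sorting and gives at most $2|Y|$ links.

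The shifts of the $d$-groups lie in an interval of length $|S_d|w$. In a trial which is not abandoned, they meet at most $|S_d|+1\le9|J|/d_1$ of the intervals in Step 3. The entries of a link are at most $w$ in absolute value, so its squared norm is at most $4Ldw^2$. One trial and one scale thus contribute at most

$$2\cdot\frac{9|J|}{d_1}\,(D_d+1)\cdot4Ldw^2=O(L^3w^{5/2}|J|)$$

to the left side of (4). This proves (4).

Now fix an efficient $x$. If $|J|\le d_1$ or $\|x\|_1<d_1w$, take $e=x|_J$, whose squared norm is at most $d_1w^2$. Otherwise let $d^*$ be the largest power of two with $d^*w\le\|x\|_1$. By Proposition 1 it is a scale. Fix $y\in Y$ differing from $x$ in at most $E$ classes. In one trial, each of the following events fails with probability at most $1/8$.

1. *The trial is not abandoned.* This follows from Markov's inequality.
2. *The choices $x$ and $y$ agree on $S_{d_1}$.* The failure probability is at most $E/d_1$.
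3. *For every scale $d\le d^*$, the set $S_d$ has at most $D_d$ free shifts.* Indeed, $S_d$ is distributed as the intersection of $J$ with one block of a uniformly random assignment to $d$ blocks. By symmetry and Proposition 3, each scale fails with probability at most $1/(8L^2)$.
4. *For every scale $d\le d^*$, all members of the $d$-group of $y$ differ from $y$ in at most $Ld$ classes of $J$.* A member of $Y$ with more differences agrees with $y$ on $S_d$ with probability at most $e^{-L}$, and $L|Y|e^{-L}\le1/8$.

Except with probability $2^{-L}$, some trial satisfies all four events. Consider that trial and a scale $d\le d^*$.

By event 2, the $d$-group of $y$ has restriction $x|_{S_d}$. By Proposition 1 it survives the first reduction in Step 3. Any other survivors in its interval with no greater loss give distinct free shifts of $S_d$. By event 3 there are at most $D_d$ of these, so the group is kept.

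Let $y_d$ be its representative. Then

$$x|_J=(x|_J-y_{d_1})+\sum_{d_1\le d<d^*}(y_d-y_{2d})+y_{d^*}, \tag{5}$$

where the sum runs over scales. Event 4 gives $\|y_d-y_{2d}\|_1\le3Ldw$ and

$$\|y_{d^*}\|_1\le\|x\|_1+(E+Ld^*)w\le4Ld^*w .$$

Hence every term of (5) after the first is a link. The first term has at most $E+Ld_1$ nonzero entries, so its squared norm is $O(L^2w^{5/2})$. A union bound over $x$ completes the proof. □

## 6. Ordering the classes

We use the walk of Alweiss, Liu and Sawhney (2021). Given vectors $v_1,\dots,v_m$ of Euclidean norm at most one, start with $\sigma_0=0$. At step $i$ the walk *fails* if $|\langle\sigma_{i-1},v_i\rangle|>L$. Otherwise it draws a sign $\varepsilon_i\in\{-1,1\}$ with mean $-\langle\sigma_{i-1},v_i\rangle/L$ and sets $\sigma_i=\sigma_{i-1}+\varepsilon_iv_i$. We need its guarantee in directions unknown to the algorithm, and include the short proof.

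**Proposition 5.** *For each fixed vector $\theta$, the probability that the walk fails or that $|\langle\theta,\sigma_m\rangle|>L\|\theta\|_2$ is at most $2(m+1)e^{-L/2}$.*

**Proof.** Let $I_i$ indicate that the first $i$ steps succeed. We show by induction that, for all $\theta$,

$$\mathbb E\big[I_i\,e^{\langle\theta,\sigma_i\rangle}\big]\le e^{L\|\theta\|_2^2/2}. \tag{6}$$

Put $\alpha=\langle\theta,v_i\rangle$ and $\theta'=\theta-\alpha v_i/L$. Hoeffding's lemma, applied to $\varepsilon_i$, bounds the left side by

$$e^{\alpha^2/2}\,\mathbb E\big[I_{i-1}e^{\langle\theta',\sigma_{i-1}\rangle}\big].$$

Since $L\|\theta'\|_2^2\le L\|\theta\|_2^2-\alpha^2$, the induction closes. Now apply Markov's inequality and (6) to $\sigma_{i-1}$ in the directions $\pm v_i$, and to $\sigma_m$ in the directions $\pm\theta/\|\theta\|_2$. □

**Algorithm 3.** *Order.*

*Step 1.* Compute $Y$ by Algorithm 1 and set $J=[k]$.

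*Step 2.* In round $g=1,2,\dots$, compute a list $U_g$ for the current $J$ by Algorithm 2. Remove from $J$ the set

$$G_g=\Big\{i\in J:\sum_{u\in U_g}u_i^2\le\Lambda\Big\}.$$

Continue until $J$ is empty.

*Step 3.* Use one common coordinate, one coordinate per class, and one coordinate per link of each round. For $i\in G_g$ define

$$v_i=\tfrac1{\sqrt3}\Big(1,\ \mathbf e_i,\ \big(u_i/\sqrt\Lambda\big)_{u\in U_g}\Big),$$

where $\mathbf e_i$ is the $i$-th unit vector and the link coordinates of other rounds are zero. Then $\|v_i\|_2\le1$.

*Step 4.* Run the walk on these vectors and split the classes according to their signs. Split both parts recursively, with fresh walks, to depth $\lceil\log_2k\rceil$. List the leaves from left to right, using any order within a leaf. If a walk fails, return an arbitrary order.

The walks use only inner products, in which the square roots cancel.

**Proposition 6.** *Algorithm 3 takes time $O(nL^4w^{5/4})$. With high probability its order has width $H=O(L^{11/2}w^{5/4})$ for all efficient choices simultaneously.*

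**Proof.** By (4), each round removes at least half of $J$. There are thus at most $L$ rounds, and Step 2 takes time $O(kL^4w^{5/4})$. Each class takes part in at most $L$ walks, and its vector has $O(L^3w^{5/4})$ nonzero coordinates. This gives the time bound.

Every round uses fresh randomness, so with high probability Proposition 4 holds in all rounds. Fix an efficient $x$, and define $\theta/\sqrt3$ as follows.

* The common coordinate is zero.
* The coordinate of class $i\in G_g$ is entry $i$ of the remainder of $x$ in round $g$.
* The coordinate of a link is $\sqrt\Lambda$ if the link is used in the decomposition of $x$ in its round, and zero otherwise.

Then

$$\langle\theta,v_i\rangle=x_i\quad\text{for all }i,\qquad \|\theta\|_2^2\le3(L\Lambda+L^2\Lambda)\le 6L^2\Lambda.$$

The vector $\theta$ is fixed before Step 4. By Proposition 5, with high probability no walk fails and every split $K=K^+\cup K^-$ satisfies

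$$|x(K^+)-x(K^-)|\le\Delta:=L^2\sqrt{6\Lambda}.$$

It follows that $|x(K^\pm)|\le(|x(K)|+\Delta)/2$. Hence $|x(K)|\le2w+\Delta$ at every node.

Apply the same argument with $\theta$ equal to $\sqrt3$ in the common coordinate and zero elsewhere. A node at depth $j$ then has at most $2^{-j}k+\sqrt3L$ classes, so a leaf has at most $1+2L$.

An initial segment of the order is a disjoint union of at most $L$ nodes and part of one leaf. Its shift under $x$ is therefore at most

$$L(2w+\Delta)+(1+2L)w=O(L^{11/2}w^{5/4})$$

in absolute value. Finally take a union bound over $x$. □

## 7. Main algorithm

**Algorithm 4.** *Solve.*

*Step 1.* Find the break solution and form the shifts and losses of Section 2.

*Step 2.* Order the classes by Algorithm 3.

*Step 3.* Enumerate them by (3), with the width $H$ of Proposition 6.

*Step 4.* Return the most profitable listed choice whose total shift is at most $c-W$.

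**Proposition 7 (main result).** *For every fixed $\kappa>0$, with $\gamma$ chosen accordingly, Algorithm 4 takes time*

$$O\big(nw^{5/4}\log^6(2nw)\big).$$

*On every feasible instance of MCKP it returns a feasible solution, which is optimal with probability at least $1-(2nw)^{-\kappa}$.*

**Proof.** Step 3 takes time $O(nH)$, and this dominates the other steps. The state zero is always reached, so a feasible choice is listed. With high probability the tie-breaking succeeds and Proposition 6 holds. The list then contains every efficient choice, and one of these is optimal. □

**Corollary 1.** *The same bounds can be achieved with $p$ in place of $w$.*

**Proof.** Define the shift of an item as $p_{ij}-p_{ib_i}$ and keep its loss. Propositions 1–6 use only the integrality and diameter of the sets $A_i\ni0$ and the conditions $r_i\ge0$, $r_i(0)=0$. A choice with total shift $t$ and loss $r$ now has profit $P+t$, and it is feasible exactly when $t+r\le\lambda(c-W)$. By (2) the largest feasible $t$ lies in $[0,p)$, so an efficient choice attains it. □

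### 7.1. Expanding core

The algorithm can be combined with the stopping test of Pisinger (1995). Take the classes in his gradient sequence, which starts with the fractional class. For a nonempty initial segment $C$, consider the slopes $(p_{ij}-p_{ib_i})/(w_{ij}-w_{ib_i})$ of items in classes outside $C$. Let $\lambda^+$ be the maximum of zero and the slopes of the items heavier than their $b_i$. Let $\lambda^-$ be the minimum slope of the lighter items, or $\infty$ if there are none. Then $0\le\lambda^+\le\lambda\le\lambda^-$.

Put $\psi(s)=\lambda^+s$ for $s\ge0$ and $\psi(s)=\lambda^-s$ for $s<0$. A choice $x$ on $C$ with shift $t$ has the upper bound

$$P+\lambda t-r(x)+\psi(c-W-t). \tag{7}$$

Let $z_C$ be the best feasible profit obtained by changing only classes in $C$. Call $C$ *sufficient* if (7) is less than $z_C+1$ for all choices on $C$.

**Corollary 2.** *Let $n^*$ be the number of items in the shortest sufficient segment. With high probability, MCKP is solved in time $O(n+n^*w^{5/4}\log^6(2nw))$.*

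**Proof.** A change with shift $a$ outside $C$ gains at most $\psi(a)$. The function $\psi$ is superadditive and does not increase when $C$ grows. Thus extending a choice never increases (7). A sufficient segment therefore yields an optimal solution, and every longer segment is also sufficient.

The function $\lambda t+\psi(c-W-t)$ is nondecreasing up to $t=c-W$ and nonincreasing thereafter. If $t>2w$, setting a positive entry to zero does not decrease (7). If $t<-2w$, the same holds for a negative entry. Hence the maximum of (7) is attained by an efficient choice of the instance restricted to $C$. Steps 2–3 of Algorithm 4, run on $C$ with the original $L$, therefore find $z_C$ and decide sufficiency.

For $m=1,2,4,\dots$, test the longest segment with at most $m$ items. The process stops with $m<2n^*$, and the costs form a geometric sum. The segments are generated by heaps in time $O(n+n^*\log n)$. □

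Here $n^*$ counts items before class reduction. It can exceed the size of Pisinger's core when his reduction discards whole classes.

### 7.2. Minimality

Apart from logarithmic factors, the width in Proposition 6 cannot be reduced.

**Proposition 8.** *For arbitrarily large $w$ there is an instance in which every order of the classes needs width $\Omega(w^{5/4})$ for some efficient choice. The choices concerned are the unique optimal solutions for capacities in an interval of length at most $w$.*

**Proof.** Let $k\ge2$ be a power of two. Take the nonconstant rows of the Sylvester–Hadamard matrix of order $k$, together with their negatives. Call them $h^1,\dots,h^g$, where $g=2k-2$. Each has sum zero. Put $q=2k^2>kg$ and $Q=kg^2$. For $j=1,\dots,g$ define

$$w_{ij}=q(1+h^j_i)+j,\qquad p_{ij}=Qw_{ij}-j^2,\qquad c_j=kq+kj .$$

Then $q\le w\le3q$, and the capacities differ by less than $q$.

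Choosing item $j$ in every class gives weight $c_j$ and profit $Qc_j-kj^2$. Every lighter solution has smaller profit, by the choice of $Q$. A solution $(j_i)$ of weight exactly $c_j$ satisfies $\sum_ij_i\equiv kj\pmod q$. Both sides lie in $(0,q)$, so they are equal. By strict convexity of the square, the constant solution is the unique optimum for $c_j$. Relative to the break solution for $c_1$, these $g$ solutions have total shifts in $[0,2w)$, so they are efficient.

Let $V$ consist of the first $k/2$ classes in any order. By orthogonality, the squared sums of the Hadamard rows over $V$ add up to $k^2/2$. The constant row contributes $k^2/4$. Hence some nonconstant row has a sum of at least $\sqrt k/2$ in absolute value over $V$. The two solutions given by this row and its negative have weights on $V$ which differ by at least

$$q\sqrt k-kg/2\ge q(\sqrt k-\tfrac12)=\Omega(w^{5/4}).$$

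Any interval of states containing both has at least this length. □

Proposition 8 concerns a single order with an interval of states. It is not a lower bound on the complexity of MCKP.

## 8. Conclusions

We have given a randomized algorithm which solves MCKP with high probability in time $\tilde O(n\min\{w,p\}^{5/4})$. Only the order of the classes distinguishes its final enumeration from ordinary dynamic programming around the break solution. The width of this order is optimal, up to logarithmic factors, among orders which serve all efficient choices.

The analysis is theoretical. The logarithmic factors have not been optimized, and the algorithm has not been implemented. We have not obtained time $\tilde O(nw)$, nor a bound which is subquadratic in $w$ for all $n$ apart from reading the input. By Proposition 8, the former would require more than one common order with an interval of states.
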